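# Dense non-uniqueness of optimal states for the steady-state Navier-Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider velocity tracking for the steady-state Navier-Stokes equations in a bounded $C^2$-domain in $\mathbb R^n$, $n=2,3$, under the usual smallness condition that makes the state unique. The convex control constraints are assumed to contain a ball about the origin near one boundary point. Without a Tikhonov term, the targets having uncountably many optimal velocities, none of them isolated, are dense in $L^q$ for $2\le q\le n$. This holds however small the Reynolds number is. With a small Tikhonov parameter $\gamma$, every target in $L^p$, $p>n$, has a target with at least two optimal velocities within $L^2$-distance $C|\log\gamma|^{-1/2}$ if $n=2$, and $C\gamma^{1/8}$ if $n=3$. These orders are exact for targets satisfying the known smallness condition for uniqueness. For box constraints and $\gamma=0$, the density result persists in a nonempty open subset of $L^q$, $n<q<\infty$.

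**Key Words:** Flow control, velocity tracking, global minimizers, non-uniqueness, Lipschitz stability, metric projection.

**AMS Subject Classification.** 49K20, 49K40, 35Q30, 76D55, 41A65

## 0 Introduction

The convective term makes optimal control problems for the Navier-Stokes system nonconvex. Nevertheless, Málek and Roubíček (1999) showed that velocity tracking is a convex problem if the Reynolds number is small and the target is small in $L^q$ for some $q>n$. Under this condition, Roubíček and Tröltzsch (2003) proved that the optimal state is unique for every Tikhonov parameter $\gamma\ge0$, and studied its Lipschitz dependence on $L^2$-perturbations of the target. Integrability above $n$ is also assumed in the error analysis of Fuica and Jork (2026) for $\gamma=0$. For semilinear equations, $\gamma$-dependent criteria for uniqueness are due to Ahmad Ali, Deckelnick and Hinze (2016).

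In the opposite direction, Pighin (2023) constructed semilinear problems with two global minimizers. Christof and Hafemeyer (2022) proved that every non-affine, weakly continuous control-to-state mapping leads to non-uniqueness for some desired state and desired control. They point out that this does not tell how often such data occur.

Our goal is to show that the condition $q>n$ cannot be relaxed, and to measure what is lost without it. We assume throughout that the controls are small enough for the state to be unique, and that all sufficiently small forces are admissible near one boundary point. We prove three results.

- For $\gamma=0$ and $2\le q\le n$, the targets whose optimal states form a perfect set are dense in $L^q$ (Theorem 5.2). Hence no choice of optimal states is continuous on any open set of targets.
- For small $\gamma>0$ and $2\le q\le n$, every target in $L^p$, $p>n$, lies within $L^q$-distance $C\omega_q(\gamma)$ of a target with at least two optimal states, where
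$$\omega_q(\gamma):=\gamma^{(n-q)/(4q)}\quad(q<n),\qquad \omega_n(\gamma):=|\log\gamma|^{1/n-1}.\tag{0.1}$$
Under the smallness condition (2.7) below, uniqueness and Lipschitz stability hold up to distance $c\,\omega_q(\gamma)$ (Theorem 5.4).
- For $\gamma=0$, box constraints and $n<q<\infty$, perfect solution sets occur densely in a nonempty open subset of $L^q$. This subset is described by the wall shear of the adjoint state at a single point (Theorem 5.6).

For $\gamma=0$, optimal states are nearest points in the compact set of attainable velocities. By Stechkin (1963), the targets with several nearest points are of first category in $L^2$. Dense non-uniqueness, with arbitrarily large finite multiplicity, is known for Baire-typical compact sets; see Zamfirescu (1990) and De Blasi and Zamfirescu (1999). Here the compact set is prescribed by the equation.

The main difficulty is that a perturbation of the target changes the global minimizer in an unknown way. We construct a small local pattern that the adjoint state of a minimizer cannot contain. A fixed-point argument then yields a target for which the adjoint state of every isolated optimal state would contain this pattern. The use of fixed points for nearest-point mappings goes back to Vlasov (1961). Assigning one coordinate of an infinite product to each of countably many cases is borrowed from the proof that the Hilbert cube is not countable-dimensional; see Engelking (1995).

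Section 1 formulates the problem, and Section 2 provides the optimality conditions. The local constructions are made in Section 3, and the fixed-point argument in Section 4. The three results are proved in Section 5.

## 1 Problem formulation

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded domain with $C^2$-boundary $\Gamma$, and let $\nu>0$, $\gamma\ge0$. We write $\|\cdot\|_p$ and $\|\cdot\|_{k,p}$ for the norms of $L^p$ and $W^{k,p}$, and $(\cdot,\cdot)$ for the scalar product of $L^2$. Fields are $\mathbb R^n$-valued unless stated otherwise. For a target $d\in L^2$, consider

$$(\mathfrak P)\quad\begin{cases}\text{Minimize}&\frac12\|u-d\|_2^2+\frac\gamma2\|f\|_2^2\\ \text{subject to}&(u\cdot\nabla)u-\nu\Delta u+\nabla\pi=f,\quad\operatorname{div}u=0\quad\text{in }\Omega,\\ &u=0\ \text{ on }\Gamma,\qquad f\in\mathcal F_{\rm ad},\end{cases}$$

where $\mathcal F_{\rm ad}:=\{f\in L^2;\ f(x)\in S(x)\text{ a.e.}\}$. The mapping $S$ is measurable, with nonempty closed convex values. Let $N_p$ be the best constant in $\|v\|_p\le N_p\|\nabla v\|_2$ on $W^{1,2}_0$. As in Roubíček and Tröltzsch (2003), we assume

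$$\sup|S(x)|\le\rho(x),\qquad N_2N_4^2\|\rho\|_2<\nu^2.\tag{1.1}$$

We also assume that there are $x_0\in\Gamma$ and $\sigma,R_0>0$ with

$$\{s\in\mathbb R^n;\ |s|\le\sigma\}\subset S(x)\quad\text{for a.a. }x\in\Omega\cap B(x_0,R_0).\tag{1.2}$$

Both conditions are in force throughout. They hold, for all large $\nu$, if $S$ is a fixed ball or box with the origin in its interior. Constants $C,c$ may depend on $\Omega,\nu,S$, the exponents and a fixed reference target $u_{\rm d}$, but never on $\gamma$.

Put $V:=\{v\in W_0^{1,2};\ \operatorname{div}v=0\}$ and $X^p:=V\cap W^{2,p}$. Further, let $b(u,v,w):=((u\cdot\nabla)v,w)$ and $D(w):=\frac12(\nabla w+\nabla w^\top)$. Recall that $b(u,v,w)=-b(u,w,v)$ on $V^3$.

The Stokes solution $\mathcal Gg\in V$ is defined by $(\nabla\mathcal Gg,\nabla v)=(g,v)$ for all $v\in V$. The operator $\mathcal G$ is self-adjoint in $L^2$, and

$$\|\mathcal Gg\|_{2,p}\le C\|g\|_p,\qquad2\le p<\infty;\tag{1.3}$$

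see Galdi (1994), Chpt. IV, Thm. 6.1. Since $X^2\subset L^\infty$, the operator $\mathcal G^2$ is bounded from $L^2$ to every such $X^p$.

By (1.1), each $f\in\mathcal F_{\rm ad}$ has a unique weak solution $u=u(f)\in V$, and

$$\|\nabla u\|_2\le N_2\|\rho\|_2/\nu,\qquad\|u\|_\infty+\|u\|_{2,2}\le C;\tag{1.4}$$

see Roubíček and Tröltzsch (2003), Section 1. Let $\mathcal K:=u(\mathcal F_{\rm ad})$. By (1.1) and (1.4), the forms

$$a_u(y,v):=\nu(\nabla y,\nabla v)+b(u,y,v)+b(y,u,v)$$

are coercive on $V$, uniformly in $u\in\mathcal K$. If $u=u(f)$, $U=u(\tilde f)-u$ and $F=\tilde f-f$, then

$$a_u(U,v)+b(U,U,v)=(F,v)\qquad\forall v\in V.\tag{1.5}$$

Testing by $U$ and then using (1.3) and (1.4), we get

$$\|\nabla U\|_2\le C\|F\|_{V^*},\qquad\|U\|_{2,2}\le C\|F\|_2.\tag{1.6}$$

Hence $f\mapsto u(f)$ is continuous from the weakly compact set $\mathcal F_{\rm ad}$ to $V$, and $\mathcal K$ is compact.

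Denote the reduced cost by $\Phi_d(f)$. The word *optimal* always refers to global minimizers. The set $\mathcal U_\gamma(d)\subset\mathcal K$ of optimal states is nonempty and compact in $L^2$. The optimal controls producing one given state form a convex, weakly compact set, because the state equation is affine in $f$.

## 2 First- and second-order optimality conditions

For $u\in\mathcal K$ and $g\in L^p$, $2\le p<\infty$, let $w\in V$ solve $a_u(v,w)=(g,v)$ for all $v\in V$. Integration by parts gives

$$\nu w=\mathcal G\big(g+2D(w)u\big).\tag{2.1}$$

Coercivity bounds $\nabla w$ in $L^2$. Using (1.3) and (1.4) in (2.1), we then bound $w$ successively in $X^2$, $X^{\min(p,6)}$ and $X^p$. Thus, uniformly in $u$,

$$\|w\|_{2,p}\le C\|g\|_p.\tag{2.2}$$

The *adjoint state* $w(u,d)$ is the solution for $g=d-u$. Testing (1.5) by $w=w(u,d)$ gives the increment formula of Málek and Roubíček (1999):

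$$\Phi_d(\tilde f)-\Phi_d(f)=(\gamma f-w,F)+\tfrac12\|U\|_2^2+\tfrac\gamma2\|F\|_2^2-b(U,w,U).\tag{2.3}$$

In particular, an optimal control satisfies

$$(\gamma f-w,\tilde f-f)\ge0\qquad\forall\tilde f\in\mathcal F_{\rm ad}.\tag{2.4}$$

**Lemma 2.1** *Let $d_j\rightharpoonup d$ in $L^q$, $2\le q<\infty$. Let $f_j$ be optimal for $d_j$, and let $f_j\rightharpoonup f$ in $L^2$. Then $f$ is optimal for $d$, and $w(u(f_j),d_j)\rightharpoonup w(u(f),d)$ in $X^q$.*

*Proof.* The control $f_j$ minimizes $\frac12\|u(\cdot)\|_2^2-(d_j,u(\cdot))+\frac\gamma2\|\cdot\|_2^2$, and $u(f_j)\to u(f)$ in $V$. Weak lower semicontinuity gives the first claim. The adjoint states are bounded by (2.2), and each weak cluster point solves the limit equation. ∎

The following necessary condition involves only the Stokes operator and the values of $w$ in a small ball.

**Lemma 2.2** *Let $f$ be optimal with adjoint state $w$, and let $B\subset\Omega$ be a ball of radius $r\le1$. Let $U\in V$ be supported in $B$ with $\|U\|_2=1$. Let $F\in L^2$ satisfy*

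$$\nu(\nabla U,\nabla v)=(F,v)\quad\forall v\in V,\qquad(\gamma f-w,F)=0,\tag{2.5}$$

*and $f+tF\in\mathcal F_{\rm ad}$ for small $t>0$. Then*

$$2b(U,w,U)\le1+\gamma\|F\|_2^2+C(1+\|w\|_{2,2})\,r^{n/6},\tag{2.6}$$

*where $C$ is independent of $U,F,f$ and the target.*

*Proof.* Put $u=u(f)$, and let $Y\in V$ solve $a_u(Y,v)=(F,v)$ for all $v\in V$. By (1.5) and (1.6), $(u(f+tF)-u)/t\to Y$ in $V$. Hence (2.3) gives
$$2b(Y,w,Y)\le\|Y\|_2^2+\gamma\|F\|_2^2.$$
The difference $E:=Y-U$ satisfies $a_u(E,v)=b(u,v,U)+b(U,v,u)$, so that
$$|a_u(E,v)|\le C\int_B|\nabla v||U|\,dx.$$
The choice $v=E$ gives $\|E\|_6\le C$. Next take for $v$ the solution of (2.1) with $g=E$. By (2.2),
$$\|E\|_2^2\le C\|\nabla v\|_6\|U\|_{6/5}\le C\|E\|_2\,r^{n/3}.$$
Thus $\|E\|_2\le Cr^{n/3}$, and $\|E\|_3\le Cr^{n/6}$ by interpolation. Finally,
$$|b(Y,w,Y)-b(U,w,U)|\le\|\nabla w\|_6\|E\|_3(\|Y\|_2+\|U\|_2),$$
and (2.6) follows. ∎

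Let $\Lambda(w)\ge0$ be the essential supremum over $\Omega$ of the largest eigenvalue of $D(w)$. The *smallness condition* for a target $u_{\rm d}$ is

$$\eta:=1-2\sup_{u\in\mathcal K}\Lambda\big(w(u,u_{\rm d})\big)>0.\tag{2.7}$$

By (2.3) and (2.4), it makes the optimal state unique for all $\gamma\ge0$. By (2.2), it is an open condition in $L^q$ for $q>n$, and it holds if $\|u_{\rm d}\|_q$ and $\|\rho\|_2$ are small. Condition (4.1) of Roubíček and Tröltzsch (2003) serves to give this bound, with $\|\nabla w\|_\infty$ in place of $\Lambda(w)$.

## 3 Local constructions

We use Bogovskii's operator; see Galdi (1994), Chpt. III, Section 3. On a bounded Lipschitz domain $O$ there is a linear operator $\mathcal B_O$, the same for all $1<s<\infty$, with the following property. For each scalar $g\in W_0^{1,s}(O)$ of mean zero,

$$\mathcal B_Og\in W_0^{2,s}(O),\qquad\operatorname{div}\mathcal B_Og=g,\qquad\|\nabla^2\mathcal B_Og\|_s\le C\|\nabla g\|_s.\tag{3.1}$$

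The constant is invariant under dilations. If $O$ is star-shaped with respect to a ball of radius $\kappa\operatorname{diam}O$, it depends only on $n,s,\kappa$.

Let $B=B(y,r)$ and $2B=B(y,2r)$. Take $\theta_B\in C_c^\infty(2B)$ equal to $1$ on $B$, with $|\nabla^j\theta_B|\le Cr^{-j}$. For solenoidal $v\in W^{2,s}(2B)$ put
$$\mathcal T_Bv:=\theta_Bv-\mathcal B_{2B\setminus\overline B}(\nabla\theta_B\cdot v).$$
This field is solenoidal, belongs to $W_0^{2,s}(2B)$, equals $v$ on $B$, and satisfies

$$\|\nabla^2\mathcal T_Bv\|_s\le C\sum_{j=0}^2r^{j-2}\|\nabla^jv\|_{L^s(2B)}.\tag{3.2}$$

Fix a smooth $\vartheta:\mathbb R\to[0,1]$ with $\vartheta=1$ on $(-\infty,1]$ and $\vartheta=0$ on $[2,\infty)$. For $v\in X^q$, the norm $\|v\|_{2,q}$ is equivalent to $\|\nabla^2v\|_q$.

**Lemma 3.1** *Let $2\le q\le n<p<\infty$, $x_*\in\Gamma$, and let $h>0$ be small. Put $r=h/8$ if $q<n$, and $r=h^2/8$ if $q=n$. There are a ball $B\subset\Omega\cap B(x_*,h)$ of radius $r$ and a bounded linear operator $\mathcal C:X^p\to X^p$ such that $\mathcal Cz=z$ on $B$, $\mathcal Cz=0$ outside $B(x_*,h)$, and*

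$$\|\mathcal Cz\|_{2,q}\le C\|z\|_{2,p}\cdot\begin{cases}h^{n/q-1},&q<n,\\|\log h|^{1/n-1},&q=n.\end{cases}\tag{3.3}$$

*If $q=n$, then also $\nabla(\mathcal Cz)(x_*)=\nabla z(x_*)$.*

*Proof.* Let $\mathbf n$ be the inner unit normal at $x_*$, and $B:=B(x_*+4r\mathbf n,r)$. For small $h$ we have $2B\subset\Omega\cap B(x_*,8r)$. Let $\|z\|_{2,p}\le1$. As $p>n$,
$$|\nabla z|\le C,\qquad|z(x)|\le C|x-x_*|.$$
For $q<n$, put $\mathcal C:=\mathcal T_B$. Then (3.2) and Hölder's inequality give (3.3).

For $q=n$, put $O:=\Omega\cap B(x_*,h)$. For small $h$, this set is star-shaped with respect to $B(x_*+\frac h2\mathbf n,\frac h8)$. The function
$$\chi(x):=1-\vartheta\big(\log|x-x_*|/\log h\big)$$
equals $1$ on $B(x_*,h^2)$ and vanishes outside $B(x_*,h)$. It satisfies $|\nabla^j\chi|\le C|\log h|^{-1}|x-x_*|^{-j}$ for $j=1,2$.

The function $g:=\nabla\chi\cdot z=\operatorname{div}(\chi z)$ belongs to $W_0^{1,p}(O)$ and has mean zero. Both $\nabla g$ and $\nabla^2(\chi z)-\chi\nabla^2z$ are supported in $h^2\le|x-x_*|\le h$, and are bounded there by $C|\log h|^{-1}|x-x_*|^{-1}$. Moreover $\|\chi\nabla^2z\|_n\le Ch^{1-n/p}$. With $v:=\mathcal B_Og$, extended by zero, we obtain
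$$\|\nabla^2(\chi z)\|_n+\|\nabla^2v\|_n\le C|\log h|^{1/n-1}.$$

In $B(x_*,h^2)$, the field $v$ is solenoidal and vanishes on an exterior ball of radius comparable to $h^2$. Poincaré's inequality on $B(x_*,h^2)$, applied twice, and (3.2) give $\|\nabla^2\mathcal T_Bv\|_n\le C\|\nabla^2v\|_n$. Hence
$$\mathcal Cz:=\chi z-v+\mathcal T_Bv$$
has the required properties. The last claim holds because $v\in C^1(\mathbb R^n)$ vanishes outside $\Omega$. ∎

We now construct the pattern that violates (2.6). It is a shear flow, switched off near five points of its zero set by logarithmic cut-offs. Forces placed near these points have no first-order cost, and the flow they drive is correlated with the shear.

**Lemma 3.2** *There are $L_0$ and $C$ with the following property. For each $L\ge L_0$ and each ball $B\subset\Omega$ of radius $r$, there are $\beta,U,F\in C_c^\infty(B)$ with $\beta,U$ solenoidal, such that*

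$$\nu(\nabla U,\nabla v)=(F,v)\quad\forall v\in V,\qquad\beta=0\ \text{ on }\operatorname{supp}F,\tag{3.4}$$
$$\|U\|_2=1,\qquad b(U,\beta,U)\ge1,\qquad\|F\|_2\le Cr^{-2}e^{8L},\tag{3.5}$$
$$\|\beta\|_{2,q}\le Cr^{n/q-1}L^{1/n-1}\qquad(2\le q\le n).\tag{3.6}$$

*Proof.* We first work in $\mathbb R^n$. For a scalar function $\Psi$ and a constant vector $e$, put

$$\mathcal D_e\Psi:=e\,\Delta\Psi-\nabla(e\cdot\nabla\Psi).\tag{3.7}$$

This field is solenoidal, and $\Delta\mathcal D_e\Psi$ differs from $e\,\Delta^2\Psi$ by a gradient. In this proof, $e:=e_1+e_2$.

Let $\mathcal E(x)=|x|^2\log|x|$ if $n=2$, and $\mathcal E(x)=|x|$ if $n=3$. Define
$$\Psi_0(x):=\sum_{j=0}^4(-1)^j\binom4j\mathcal E(x-je_1).$$
This function is even in $x_2$, is not identically zero, and is biharmonic away from the points $je_1$. Being a fourth difference, it satisfies $\nabla^k\Psi_0=O(|x|^{-n-k})$ at infinity. Hence $\Psi_0\in W^{2,2}(\mathbb R^n)$.

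Put $U^0:=\mathcal D_e\Psi_0$. With $\zeta=\xi/|\xi|$, its Fourier transform is $-|\xi|^2\widehat\Psi_0\,(e-(e\cdot\zeta)\zeta)$. By Plancherel's theorem, in which the terms odd in $\xi_2$ cancel,
$$\int U^0_1U^0_2\,dx=\int|\xi|^4|\widehat\Psi_0|^2\big[(1-\zeta_1^2)(1-\zeta_2^2)+\zeta_1^2\zeta_2^2\big]\,d\xi>0.$$
Fix $\mu$ with $\mu\int U_1^0U_2^0\,dx=2\|U^0\|_2^2$.

Let $R:=e^{2L}$. Let $\Psi$ be the mollification of $\Psi_0$ at radius $1/R$, multiplied by $\vartheta(|x|/R)$. Put $U:=\mathcal D_e\Psi$ and $F:=-\nu e\,\Delta^2\Psi$. Then $U\to U^0$ in $L^2$ as $L\to\infty$, and $\|F\|_2\le CR^2$. The support of $F$ lies in the five closed balls $|x-je_1|\le1/R$ and the shell $R\le|x|\le2R$.

Next define
$$\chi:=\vartheta\Big(\frac{\log|x|}L\Big)\prod_{j=0}^4\vartheta\Big(\frac{-\log|x-je_1|}L\Big),\qquad\psi:=\frac\mu2x_2^2\chi,\qquad\beta:=e_1\partial_2\psi-e_2\partial_1\psi.$$
Then $\beta$ is smooth and solenoidal, and it vanishes on $\operatorname{supp}F$ and for $|x|\ge R$.

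For large $L$, the derivatives of $\chi$ are supported in six disjoint shells, each with ratio of radii $e^L$. On such a shell, with centre $y$, we have $|x_2|\le|x-y|$ and $|\nabla^k\chi|\le CL^{-1}|x-y|^{-k}$ for $k=1,2,3$. Therefore $|\nabla^2\beta|\le CL^{-1}|x-y|^{-1}$ on the shell, while $\nabla^2\beta=0$ off the shells. It follows that
$$\|\nabla^2\beta\|_n\le CL^{1/n-1},\qquad\|\nabla\beta\|_\infty\le C.$$
Moreover, $\nabla\beta\to\nabla(\mu x_2e_1)$ almost everywhere. By dominated convergence, $b(U,\beta,U)/\|U\|_2^2\to2$. So this quotient is at least $1$ for $L\ge L_0$.

Finally, let $y$ be the centre of $B$, and put $\lambda:=3R/r$. Replace $\beta,U,F$ by
$$\lambda^{-1}\beta(\lambda(x-y)),\qquad\alpha U(\lambda(x-y)),\qquad\alpha\lambda^2F(\lambda(x-y)),$$
where $\alpha$ normalizes $U$ in $L^2$. This preserves the above quotient and $\|\nabla^2\beta\|_n$, and it multiplies $\|F\|_2/\|U\|_2$ by $\lambda^2$. This proves (3.4) and (3.5). Hölder's inequality on $B$ gives (3.6). ∎

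## 4 A fixed-point argument

Fix exponents with

$$2\le q\le n<p\le6\qquad\text{or}\qquad n<q<p<\infty,\tag{4.1}$$

and a reference target $u_{\rm d}\in L^p$. We consider targets $d=u_{\rm d}-\nu\Delta\phi$ with $\phi\in X^q$ and $\|\phi\|_{2,q}\le1$.

Let $u\in\mathcal K$ and $w=w(u,d)$. By (2.2), $w$ is bounded in $X^q$, so $\nabla w$ is bounded in $L^p$ in both cases of (4.1). By (2.1),
$$w-\phi=\nu^{-1}\mathcal G\big(u_{\rm d}-u+2D(w)u\big).$$
Thus $w-\phi$ is more regular than $\phi$. There is a constant $M$, independent of $\phi$ and $u$, such that

$$\|w-\phi\|_{2,p}+\|\mathcal G^2g\|_{2,p}\le M\qquad\text{whenever }\|g\|_2\le\|\rho\|_2.\tag{4.2}$$

In particular, the last term in (2.6) is at most $C_*r^{n/6}$ for all these targets, with one constant $C_*$.

**Definition 4.1** *A patch consists of an open set $\Omega'\subset\Omega$, a field $\beta\in X^q$, a bounded linear operator $\mathcal C:X^p\to X^q$, and an orthogonal projector $\Pi$ in $L^2$, such that:*

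*(a) $\beta$ and all fields $\mathcal Cz$ vanish outside $\Omega'$;*

*(b) $\Pi f=1_If$ or $\Pi f=1_If_ne_n$ for some measurable $I\subset\Omega'$, and $f-\Pi f\in\mathcal F_{\rm ad}$ for all $f\in\mathcal F_{\rm ad}$;*

*(c) $\Pi(z+\beta-\mathcal Cz)=0$ for all $z\in X^p$.*

*Its size is $\|\beta\|_{2,q}+M\|\mathcal C\|$.*

**Proposition 4.2** *Let $\mathcal I=\{1\}$ or $\mathcal I=\mathbb N$. Let $(\Omega_k,\beta_k,\mathcal C_k,\Pi_k)$, $k\in\mathcal I$, be patches with pairwise disjoint $\Omega_k$, whose sizes sum to $\delta\le1$. Then there are $z_k\in X^p$ with $\|z_k\|_{2,p}\le M$ such that*

$$\phi:=\sum_{k\in\mathcal I}(\beta_k-\mathcal C_kz_k),\qquad d:=u_{\rm d}-\nu\Delta\phi\tag{4.3}$$

*satisfy $\|d-u_{\rm d}\|_q\le C\delta$ and have the following property.*

*Suppose that $\mathcal I=\{1\}$ and $\mathcal U_\gamma(d)$ is a singleton, or that $\mathcal I=\mathbb N$ and $\mathcal U_\gamma(d)$ has an isolated point. Then, for some $k$, there is an optimal control $f$ with*

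$$\Pi_kf=0,\qquad w(u(f),d)=z_k+\phi.\tag{4.4}$$

*Proof.* Equip $Z:=\{z\in X^p;\ \|z\|_{2,p}\le M\}$ with the $L^2$-metric. It is convex and compact, and convergence in $Z$ is weak convergence in $X^p$. The product $\mathbf Z:=Z^{\mathcal I}$ is a compact convex subset of the locally convex space $(L^2)^{\mathcal I}$. It is metrized by $\operatorname{dist}(\mathbf z,\mathbf z'):=\sum_k2^{-k}\|z_k-z_k'\|_2$.

For $\mathbf z\in\mathbf Z$, define $\phi(\mathbf z)$ and $d(\mathbf z)$ by (4.3). The series converges in $X^q$, uniformly in $\mathbf z$. Hence $\|\phi(\mathbf z)\|_{2,q}\le\delta$, and $\phi$ is continuous into the weak topology of $X^q$.

If $\mathcal I=\{1\}$, put $K_1:=\mathcal K$. If $\mathcal I=\mathbb N$, let $K_1,K_2,\dots$ enumerate the closed $L^2$-balls with rational radii and centres in a countable dense subset of $\mathcal K$. Define
$$G_k:=\{(\mathbf z,f)\in\mathbf Z\times\mathcal F_{\rm ad};\ f\text{ is optimal for }d(\mathbf z),\ u(f)\in K_k\},$$
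$$H_k(\mathbf z,f):=w(u(f),d(\mathbf z))-\phi(\mathbf z)+\mathcal G^2\Pi_kf.$$
We give $\mathcal F_{\rm ad}$ the weak topology. By Lemma 2.1, $G_k$ is compact and $H_k$ is continuous on $G_k$. By (4.2), $H_k$ takes values in $Z$.

If $G_k=\emptyset$, put $T_k(\mathbf z):=Z$. Otherwise, let $T_k(\mathbf z)$ be the closed convex hull of
$$\big\{H_k(\mathbf z',f);\ (\mathbf z',f)\text{ minimizes }\operatorname{dist}(\mathbf z,\mathbf z')\text{ over }G_k\big\}.$$
The displayed set is nonempty and compact, and it depends upper semicontinuously on $\mathbf z$. The same is true of its closed convex hull, since $\epsilon$-neighbourhoods of convex sets are convex.

So $\prod_kT_k$ is a set-valued self-mapping of $\mathbf Z$ with closed graph and nonempty convex values. By Glicksberg (1952), such a mapping on a compact convex subset of a locally convex Hausdorff space has a fixed point. Let $\mathbf z$ be one, so that $z_k\in T_k(\mathbf z)$ for all $k$, and let $\phi,d$ belong to $\mathbf z$.

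Under either hypothesis of the proposition, there is $k$ for which $\mathcal U_\gamma(d)\cap K_k$ consists of one point $u$. The minimal distance in the definition of $T_k(\mathbf z)$ is then zero. The minimizing pairs are the $(\mathbf z,f)$ with $f$ optimal and $u(f)=u$. These controls form a convex, weakly compact set, on which $H_k(\mathbf z,\cdot)$ is affine and continuous. Hence $z_k=H_k(\mathbf z,f)$ for one of them. With $g:=\Pi_kf$ and $w:=w(u,d)$, this reads
$$w=z_k+\phi-\mathcal G^2g.$$

On $\Omega_k$ we have $\phi=\beta_k-\mathcal C_kz_k$, so (c) gives $(z_k+\phi,g)=0$. By (b), we may take $\tilde f=f-g$ in (2.4). This yields
$$\gamma\|g\|_2^2\le(w,g)=-\|\mathcal Gg\|_2^2.$$
Therefore $\mathcal Gg=0$ and $\gamma g=0$. The first identity means that $(g,v)=0$ for all $v\in V$. So $f-g$ has the same state and the same cost as $f$. It is optimal and satisfies (4.4). ∎

## 5 Global analysis of $(\mathfrak P)$

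Let $2\le q\le n<p\le6$. Take $x_*\in\Gamma$, a small $h$ with $B(x_*,h)\subset B(x_0,R_0)$, and $L\ge L_0$. Let $B$, $r$ and $\mathcal C$ be given by Lemma 3.1, and $\beta,U,F$ by Lemma 3.2 on $B$. Put
$$\Omega':=\Omega\cap B(x_*,h),\qquad\Pi f:=1_{\operatorname{supp}F}\,f.$$
These data form a patch. Indeed, (b) follows from (1.2), and (c) from (3.4) and the identity $\mathcal Cz=z$ on $B$. We call it a *shear patch*. By (3.3) and (3.6), its size is at most

$$Cr^{n/q-1}\quad(q<n),\qquad C\big(L^{1/n-1}+|\log h|^{1/n-1}\big)\quad(q=n).\tag{5.1}$$

**Lemma 5.1** *In Proposition 4.2, let all patches be shear patches satisfying*

$$\gamma\|F\|_2^2+C_*r^{n/6}<1.\tag{5.2}$$

*Then $\mathcal U_\gamma(d)$ has at least two points if $\mathcal I=\{1\}$, and it has no isolated point if $\mathcal I=\mathbb N$.*

*Proof.* Otherwise (4.4) holds for some patch, whose index we omit. Then $w=\beta$ on $B$, and both $f$ and $w$ vanish on $\operatorname{supp}F$. So (2.5) holds, and $f+tF\in\mathcal F_{\rm ad}$ for small $t$ by (1.2). Lemma 2.2 and (3.5) give
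$$2\le2b(U,\beta,U)\le1+\gamma\|F\|_2^2+C_*r^{n/6},$$
which contradicts (5.2). ∎

**Theorem 5.2** *Let (1.1) and (1.2) hold, and let $\gamma=0$ and $2\le q\le n$. Then the targets $d$ for which $\mathcal U_0(d)$ has no isolated point in $L^2$ are dense in $L^q$. Each of them has continuum many optimal states.*

*Proof.* It suffices to approximate a bounded target $u_{\rm d}$ in $L^n$. We use the exponents $n$ and $p=6$. Let $0<\delta\le1$.

Choose infinitely many pairwise disjoint balls $B(x_k,h_k)\subset B(x_0,R_0)$, $k\ge1$, with $x_k\in\Gamma$. Decrease $h_k$ and take $L_k$ large. By (5.1), we can arrange that the $k$-th shear patch has size at most $2^{-k}\delta$ and satisfies (5.2). Proposition 4.2 and Lemma 5.1 give a target $d$ with $\|d-u_{\rm d}\|_n\le C\delta$ and no isolated optimal state.

A nonempty compact metric space without isolated points has the cardinality of the continuum. ∎

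The proof changes a bounded target only inside $B(x_0,R_0)$, and $R_0$ may be taken as small as we please.

**Corollary 5.3** *Under the assumptions of Theorem 5.2, no selection $d\mapsto u\in\mathcal U_0(d)$ is continuous from a nonempty open subset of $L^q$ to $L^2$.*

*Proof.* We argue as Christof and Hafemeyer (2022). The open set contains a target $d$ with distinct optimal states $u_1,u_2$. For $0<t\le1$, the target $d+t(u_i-d)$ has $u_i$ as its only optimal state. Indeed, its cost differs by a constant from $\frac{1-t}2\|u-d\|_2^2+\frac t2\|u-u_i\|_2^2$. Both families tend to $d$ in $L^q$ as $t\to0$. ∎

We next determine how much uniqueness the Tikhonov term restores. Recall $\omega_q$ from (0.1).

**Theorem 5.4** *Let (1.1) and (1.2) hold, let $2\le q\le n<p$, and let $u_{\rm d}\in L^p$. There are $c,C,\gamma_0>0$ such that the following holds for $0<\gamma\le\gamma_0$.*

*(i) There is a target $d$ with $\|d-u_{\rm d}\|_q\le C\omega_q(\gamma)$ that has at least two optimal states.*

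*(ii) If $u_{\rm d}$ satisfies (2.7), then every target with $\|d-u_{\rm d}\|_q\le c\,\omega_q(\gamma)$ has a unique optimal control. For any two such targets, the optimal pairs satisfy*

$$\big(\|u_1-u_2\|_2^2+\gamma\|f_1-f_2\|_2^2\big)^{1/2}\le\frac2\eta\,\|d_1-d_2\|_2.\tag{5.3}$$

*Proof.* We may assume $p\le6$.

(i) We use one shear patch at $x_0$. For $q<n$, take $L=L_0$ and $r=\kappa\gamma^{1/4}$. By (3.5), $\gamma\|F\|_2^2\le C\kappa^{-4}$, which is at most $\frac12$ for a fixed large $\kappa$. For $q=n$, take $h=\gamma^{1/32}$ and $L=|\log\gamma|/64$. Then
$$\gamma\|F\|_2^2\le C\gamma h^{-8}e^{16L}=C\gamma^{1/2}.$$
In both cases, for small $\gamma$, condition (5.2) holds and the size (5.1) is at most $C\omega_q(\gamma)\le1$. Proposition 4.2 and Lemma 5.1 give the claim.

(ii) We combine (2.3) with interpolation, as Ahmad Ali, Deckelnick and Hinze (2016) do for semilinear equations. Let $f$ be optimal for $d$, with state $u$. Write $w(u,d)=w(u,u_{\rm d})+w^1$. By (2.2), $\|w^1\|_{2,q}\le C\|d-u_{\rm d}\|_q$.

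For $\tilde f\in\mathcal F_{\rm ad}$, let $U,F$ be as in (1.5), and put $N^2:=\|U\|_2^2+\gamma\|F\|_2^2$. From (2.3), (2.4) and (2.7),
$$\Phi_d(\tilde f)-\Phi_d(f)\ge\tfrac\eta2N^2-|b(U,w^1,U)|.$$
Agmon's inequality $\|U\|_\infty\le C\|U\|_2^{1-n/4}\|U\|_{2,2}^{n/4}$ and (1.6) give $\|U\|_\infty\le C\gamma^{-n/8}N$. Hence, for $m\ge2$ and with $C$ independent of $m$,
$$|b(U,w^1,U)|\le\|\nabla w^1\|_m\|U\|_2^{2-2/m}\|U\|_\infty^{2/m}\le C\gamma^{-n/(4m)}\|\nabla w^1\|_mN^2.$$

If $q<n$, take $m=nq/(n-q)$ and use Sobolev's embedding. If $q=n$, take $m=|\log\gamma|\ge n$ and use the bound $\|v\|_m\le Cm^{1-1/n}\|v\|_{1,n}$; see Trudinger (1967). In both cases,
$$|b(U,w^1,U)|\le C\,\omega_q(\gamma)^{-1}\|d-u_{\rm d}\|_q\,N^2\le\tfrac\eta4N^2$$
if $c$ is small. Thus $\Phi_d(\tilde f)-\Phi_d(f)\ge\frac\eta4N^2$, which proves uniqueness.

Adding this inequality for $(d,f,\tilde f)=(d_1,f_1,f_2)$ and $(d_2,f_2,f_1)$, we get $\frac\eta2N^2\le(d_1-d_2,u_1-u_2)$. This implies (5.3). ∎

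**Remark 5.5** Lemmas 4.2 and 4.3 and Proposition 4.4 of Roubíček and Tröltzsch (2003) are stated for all $L^2$-perturbations of the target. Their proofs use the smallness of $\nabla w$ for the perturbed problems, so the smallness condition should be understood to hold for the perturbed targets as well. Theorems 5.2 and 5.4 show that imposing it on $u_{\rm d}$ alone is not enough. In that case, the largest $L^2$-ball about $u_{\rm d}$ on which the optimal state is unique has radius zero for $\gamma=0$. For small $\gamma>0$, the radius has exact order $|\log\gamma|^{-1/2}$ if $n=2$, and $\gamma^{1/8}$ if $n=3$.

It remains to consider $q>n$. Here (2.7) defines an open set of uniqueness, which is nonempty for small $\|\rho\|_2$. We show that, without smallness, the phenomenon of Theorem 5.2 returns. Let the constraints be boxes,

$$S(x)=\prod_{i=1}^n[s_i^-(x),s_i^+(x)],\tag{5.4}$$

and let the inner normal at the point $x_0$ of (1.2) be $e_n$. Every $\Omega$ has a boundary point with this normal.

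For $z\in X^q$, $q>n$, the boundary condition and incompressibility give

$$\ell z(x):=\nabla z(x_0)(x-x_0)=(x-x_0)_n\,\partial_nz(x_0),\qquad e_n\cdot\partial_nz(x_0)=0.\tag{5.5}$$

So the largest eigenvalue of $D(z)(x_0)$ is $\frac12|\partial_nz(x_0)|$. The inequality in the next theorem therefore says that the threshold $\frac12$ of (2.7) is exceeded at the point $x_0$.

**Theorem 5.6** *Let (1.1), (1.2) and (5.4) hold, with inner normal $e_n$ at $x_0$. Let $\gamma=0$ and $n<q<\infty$. Then*
$$\mathcal O:=\big\{d\in L^q;\ |\partial_nw(u,d)(x_0)|>1\ \text{ for all }u\in\mathcal U_0(d)\big\}$$
*is nonempty and open in $L^q$. The targets for which $\mathcal U_0(d)$ has no isolated point are dense in $\mathcal O$.*

*Proof.* The embedding $X^q\subset C^1(\overline\Omega)$ is compact. By Lemma 2.1, the minimum
$$m(d):=\min_{u\in\mathcal U_0(d)}|\partial_nw(u,d)(x_0)|$$
is attained and is lower semicontinuous on $L^q$. Hence $\mathcal O=\{m>1\}$ is open.

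To see that $\mathcal O\ne\emptyset$, let $\mathbf n$ be the inner normal field on $\Gamma$. By the trace theorem (Grisvard (1985), Thm. 1.5.1.2), there is $v_0\in W^{2,q}$ with
$$v_0=0,\qquad\partial_{\mathbf n}v_0=e_1-(e_1\cdot\mathbf n)\mathbf n\qquad\text{on }\Gamma.$$
Then $\operatorname{div}v_0$ vanishes on $\Gamma$ and has mean zero. So $v:=v_0-\mathcal B_\Omega\operatorname{div}v_0$ belongs to $X^q$, and $\partial_nv(x_0)=e_1$.

Apply Lemma 3.1 at $x_0$, with exponents $(n,q)$ in place of $(q,p)$. The fields $\phi_h:=\mathcal Cv/\|\mathcal Cv\|_{2,n}^{1/2}\in X^q$ satisfy
$$\|\phi_h\|_{2,n}\to0,\qquad|\partial_n\phi_h(x_0)|\to\infty\qquad(h\to0).$$
By (4.2), with $u_{\rm d}=0$ and exponents $(n,6)$, the fields $w(u,-\nu\Delta\phi_h)-\phi_h$ are bounded in $C^1(\overline\Omega)$, uniformly in $u\in\mathcal K$. Thus $-\nu\Delta\phi_h\in\mathcal O$ for small $h$.

For the density, it suffices to approximate a bounded $u_{\rm d}\in\mathcal O$. Fix $p\in(q,\infty)$. Choose $\alpha>0$ such that $m\ge1+\alpha$ in an $L^q$-neighbourhood of $u_{\rm d}$. Take small radii with $r_{k+1}<r_k/3$ and $C_*r_1^{n/6}<\alpha$, and put $B_k:=B(x_0+4r_ke_n,r_k)$. The balls $2B_k$ are disjoint and lie in $\Omega\cap B(x_0,R_0)$. Define
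$$\Omega_k:=2B_k,\qquad\beta_k:=0,\qquad\mathcal C_kz:=\mathcal T_{B_k}(z-\ell z),\qquad\Pi_kf:=1_{B_k}f_ne_n.$$
These are patches: (b) follows from (1.2) and (5.4), and (c) from (5.5).

Since $X^p\subset C^{1,1-n/p}(\overline\Omega)$, we have $|\nabla^j(z-\ell z)|\le Cr_k^{2-j-n/p}\|z\|_{2,p}$ on $2B_k$ for $j=0,1$. Together with (3.2) and Hölder's inequality, this gives $\|\mathcal C_k\|\le Cr_k^{n/q-n/p}$. The sum of the sizes therefore tends to zero with $r_1$. So the target $d$ of Proposition 4.2 is as close to $u_{\rm d}$ as we wish, and $m(d)\ge1+\alpha$.

Suppose that $\mathcal U_0(d)$ has an isolated point, and let $k$ and $f$ be as in (4.4). The series (4.3) converges in $C^1(\overline\Omega)$ and each term vanishes near $x_0$, so $\nabla\phi(x_0)=0$. Consequently, on $B_k$,
$$f_n=0,\qquad w=\ell z_k=(x-x_0)_n\,\tau,$$
where $\tau:=\partial_nw(x_0)$ is orthogonal to $e_n$ and $|\tau|\ge1+\alpha$.

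Put $\hat\tau:=\tau/|\tau|$, and fix a nonzero scalar $\theta\in C_c^\infty(B_k)$. With the operator (3.7), define
$$\Psi:=\theta\cos\big(\lambda(e_n-\hat\tau)\cdot x\big),\qquad U:=\mathcal D_{e_n}\Psi,\qquad F:=-\nu e_n\Delta^2\Psi.$$
Then (2.5) holds, because $w_n=0$ on $B_k$. Also $f+tF\in\mathcal F_{\rm ad}$ for small $t$, by (1.2) and (5.4). As $\lambda\to\infty$, we have $U=-\lambda^2\Psi\,(e_n+\hat\tau)+O(\lambda)$ uniformly, and hence
$$\frac{2b(U,w,U)}{\|U\|_2^2}=\frac{2\int_{B_k}U_n\,(\tau\cdot U)\,dx}{\|U\|_2^2}\longrightarrow|\tau|.$$
Lemma 2.2, applied after dividing $U$ and $F$ by $\|U\|_2$, gives $|\tau|\le1+C_*r_k^{n/6}<1+\alpha$. This is a contradiction. ∎

## References

AHMAD ALI, A., DECKELNICK, K. and HINZE, M. (2016) Global minima for semilinear optimal control problems. *Comput. Optim. Appl.* **65**, 261–288.

CHRISTOF, C. and HAFEMEYER, D. (2022) On the nonuniqueness and instability of solutions of tracking-type optimal control problems. *Math. Control Relat. Fields* **12**, 421–431.

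DE BLASI, F.S. and ZAMFIRESCU, T. (1999) Cardinality of the metric projection on typical compact sets in Hilbert spaces. *Math. Proc. Cambridge Philos. Soc.* **126**, 37–44.

ENGELKING, R. (1995) *Theory of Dimensions, Finite and Infinite.* Heldermann, Lemgo.

FUICA, F. and JORK, N. (2026) Error estimates for an unregularized optimal control problem for the stationary Navier-Stokes equations. arXiv:2605.01633.

GALDI, G.P. (1994) *An Introduction to the Mathematical Theory of the Navier-Stokes Equations.* Springer, New York.

GLICKSBERG, I.L. (1952) A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. Amer. Math. Soc.* **3**, 170–174.

GRISVARD, P. (1985) *Elliptic Problems in Nonsmooth Domains.* Pitman, Boston.

MÁLEK, J. and ROUBÍČEK, T. (1999) Optimization of steady flows for incompressible viscous fluids. In: *Applied Nonlinear Analysis* (A. Sequeira, H. Beirão da Veiga and J.H. Videman, eds.), Plenum Press, New York, 355–372.

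PIGHIN, D. (2023) Nonuniqueness of minimizers for semilinear optimal control problems. *J. Eur. Math. Soc.* **25**, 2127–2162.

ROUBÍČEK, T. and TRÖLTZSCH, F. (2003) Lipschitz stability of optimal controls for the steady-state Navier-Stokes equations. *Control and Cybernetics* **32**, 683–705.

STECHKIN, S.B. (1963) Approximation properties of sets in normed linear spaces (in Russian). *Rev. Math. Pures Appl.* **8**, 5–18.

TRUDINGER, N.S. (1967) On imbeddings into Orlicz spaces and some applications. *J. Math. Mech.* **17**, 473–483.

VLASOV, L.P. (1961) Chebyshev sets in Banach spaces (in Russian). *Dokl. Akad. Nauk SSSR* **141**, 19–20.

ZAMFIRESCU, T. (1990) The nearest point mapping is single valued nearly everywhere. *Arch. Math.* **54**, 563–566.
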